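# Kernel-based Distributed Learning Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lian and Guo (2026) bounded the error of the one-shot averaged kernel estimator for smooth and for Lipschitz convex losses. Their proof rests on entropy estimates for a class of Bregman divergences and on a preliminary rate theorem for the local estimators. We give a short proof that needs neither. By convexity, the Bregman process over a Hilbert ball is controlled by the second moment of a single envelope function. That envelope is bounded by evaluating the risk at a Gaussian random function. We recover their theorem with its stated probability and no union bound over machines. The entropy assumption becomes unnecessary, and for Lipschitz losses such as the quantile loss the optimal rate holds with more machines.

**Keywords:** Bregman divergence; Contraction inequality; Convexity; Divide-and-conquer; Effective dimension.

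## 1. Introduction

Tikhonov regularization in a reproducing kernel Hilbert space (RKHS) is a standard way to learn a regression function or a classifier, but it is expensive for large samples. A simple remedy is to split the data, fit each part separately and average the fits. For the least-squares loss, this keeps the optimal rate of Caponnetto and De Vito (2007) when there are not too many parts (Zhang et al., 2015; Lin et al., 2017). Those analyses use the explicit formula for the estimator.

Other losses have no such formula. Lian (2022) treated the quantile loss, and Lian and Guo (2026, Theorem 2) treated general convex losses. To our knowledge, theirs is the only proof of the general theorem. It estimates the covering numbers of a class of Bregman divergences and applies a chaining bound. A second empirical process, indexed by risk differences, then gives a rate for each local estimator. Finally, each local estimator is compared with the minimizer of a quadratic surrogate.

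We keep their Bregman decomposition and their surrogate, and make the following changes.

- One envelope function replaces the covering numbers and the chaining (Lemma 1). Smooth and Lipschitz losses are handled by the same calculation.
- One event both localizes a local estimator and places it near the surrogate minimizer. The risk-difference process and the preliminary rate theorem are no longer needed.
- The resulting bound uses no entropy assumption and is sharper for Lipschitz losses.

From empirical process theory we use only symmetrization, contraction and a concentration inequality, all of which the original proof also uses.

Several ingredients are borrowed. Obtaining consistency and linearization together from convexity is the method of Hjort and Pollard (1993). The penalized inner product appears in Shang and Cheng (2013). Kalogridis (2026) uses it with symmetrization and contraction to control a linearization remainder, and obtains single-sample rates in probability for regression with errors independent of the predictors. Bounding the slope of a convex function by its values on a larger interval is classical (Rockafellar, 1970, Section 10). Our variance bound for a single divergence and our use of the source condition follow Lian and Guo (2026). The main addition here is the pair of envelope bounds in Lemma 1.

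Section 2 gives the setting, Section 3 the results and Section 4 some closing comments. The proofs are in Appendix A. Appendix B discusses one of the assumptions.

**Notation:** $P$ is the law of $z=(x,y)$, and $P_k$ is the empirical measure of $k$ independent observations. The norms of $L^2(P)$ and of the RKHS are $\|\cdot\|$ and $\|\cdot\|_{\mathcal H}$, and $\|\cdot\|_{\psi_1}$ is the sub-exponential Orlicz norm. Constants $C,C_0,C_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model and on the constants in the hypotheses.

## 2. Divide-and-average learning in the RKHS

Let $\mathcal H$ be a separable RKHS with kernel $K$. Put $K_x=K(x,\cdot)$ and $\mathcal L=E[K_x\otimes K_x]\ne0$, with eigenvalues $s_1\ge s_2\ge\cdots$. Then $\|g\|^2=\langle g,\mathcal Lg\rangle_{\mathcal H}$. The loss $\ell(y,t)$ is convex in $t$, and $f_0\in\mathcal H$ minimizes the risk. An i.i.d. sample of size $N=mn$ is split into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n\ge2$, and

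$$
\widehat f_j=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i\in\mathcal S_j}\ell(y_i,f(x_i))+\lambda\|f\|_{\mathcal H}^2,
\qquad \bar f=\frac1m\sum_{j=1}^m\widehat f_j .
$$

Write $\partial_2\ell$ for a subderivative in $t$, and $\epsilon=\partial_2\ell(y,f_0(x))$. We number the assumptions as Lian and Guo do.

**(A1)** Uniformly in $(x,y)$, on the interval $|t-f_0(x)|\le1$, the function $t\mapsto\partial_2\ell(y,t)$ is either (i) Lipschitz or (ii) bounded. Set $b=2$ in case (i) and $b=1$ in case (ii).

**(A2)** $K$ is bounded, and $f_0=\mathcal L^rg_0$ with $r\in[0,1/2]$ and $\|g_0\|_{\mathcal H}\le1$.

**(A3)** $\epsilon$ is sub-exponential, and $P(\epsilon^2g^2)\le C\|g\|^2$ for all $g\in\mathcal H$.

**(A4)** For some $\alpha>1$, the covering numbers of the unit ball $\mathcal H(1)$ obey $\log\mathcal N(\varepsilon,\mathcal H(1),L^2(P_k))\le(C/\varepsilon)^{2/\alpha}$ for all $k$ and $\varepsilon>0$.

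**(A5)** For some $s\in(0,1]$, every $g\in\mathcal H$ satisfies $\|g\|_\infty\le C\|g\|^{1-s}\|g\|_{\mathcal H}^s$.

**(A6)** There is a quadratic form $q(g)=\frac12\langle g,\mathcal L_{\mathcal H}g\rangle_{\mathcal H}\asymp\|g\|^2$ such that, for all $g\in\mathcal H$,
$$
\big|E\ell(y,f_0(x)+g(x))-E\ell(y,f_0(x))-q(g)\big|\le CP|g|^3 .
$$

Two of these are written in the form in which Lian and Guo use them. They print (A1) for $|t|\le1$, but apply it around $f_0(x)$ in their Lemma 1. Any fixed positive radius would serve here. The variance condition in (A3) is implicit in their inequality (9). It holds whenever $E[\epsilon^2\mid x]$ is bounded, so it is automatic in case (ii) and for the logistic and Huber losses. Appendix B shows that their theorem fails without it. We use (A4) only to compare our bound with theirs, which involves $\alpha$.

Let $\mathcal R_k(t)=(k^{-1}\sum_l\min\{s_l,t^2\})^{1/2}$, and let $u_N>0$ solve $\mathcal R_N(u_N)=u_N^{2+2r}$. Throughout, $\lambda\asymp u_N^2$ and

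$$
u=\sqrt m\,u_N^{1+2r},\qquad v=u/u_N,\qquad w=u^{1-s}v^s=u\,u_N^{-s}.
$$

The effective dimension is

$$
d=\sum_l\min\{s_l/u_N^2,1\}=Nu_N^{2+4r}=nu^2 .
$$

Since $u_N^{4+4r}\le\operatorname{tr}\mathcal L$, we have $d\gtrsim1$.

Put $\Lambda_k=1$ if $\epsilon$ is bounded and $\Lambda_k=\log k$ otherwise, so that $\|\max_{i\le k}|\epsilon_i|\|_{\psi_1}\le C\Lambda_k$ for $k\ge2$. Our only restriction on the number of machines is

$$
w\Lambda_n\le C. \tag{1}
$$

The constant need not be small. Lian and Guo assume that the first term in the bound of their Lemma 4 dominates at the local sample size $n$. That term is $v\mathcal R_n(u/v)=u^2$. The last term of the same bound is $wu^2\log n$ in case (i) and $wu^2$ in case (ii). Their hypothesis therefore implies (1).

## 3. Main results

We begin with three lemmas. Define the Bregman divergence

$$
D_z(t)=\ell(y,f_0(x)+t)-\ell(y,f_0(x))-\epsilon t,\qquad D_g(z)=D_z(g(x)).
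$$

The function $D_z$ is convex and nonnegative, and $D_z(0)=0$. Nonnegativity and (A6) give $tP(\epsilon g)\le O(t^2)$ as $t\to0$ from either side, so $P(\epsilon g)=0$ for $g\in\mathcal H$. Hence (A1) and (A6) yield

$$
D_z(t)\le C|t|^b\quad(|t|\le1),\qquad |PD_g-q(g)|\le CP|g|^3\quad(g\in\mathcal H). \tag{2}
$$

For $\mu\ge\lambda$, give $\mathcal H$ the Hilbert norm $|g|_\mu^2=q(g)+\mu\|g\|_{\mathcal H}^2$. Let $\phi_x$ represent evaluation in this norm, so that $g(x)=\langle g,\phi_x\rangle_\mu$. Then

$$
|\phi_x|_\mu\le\kappa_\mu:=C_0\mu^{-s/2},\qquad P|\phi_x|_\mu^2\le C\sum_l\frac{s_l}{s_l+\lambda}\le Cd. \tag{3}
$$

The first bound follows from (A5). For the second, $|g|_\mu\gtrsim\|(\mathcal L+\lambda)^{1/2}g\|_{\mathcal H}$ gives $|\phi_x|_\mu\lesssim\|(\mathcal L+\lambda)^{-1/2}K_x\|_{\mathcal H}$, which we square and integrate.

The first lemma reduces the Bregman process to a single function.

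**Lemma 1** *Assume (A2) and (A6). For $\rho>0$, let $a(x)=\rho|\phi_x|_\mu$ and $W(z)=D_z(2a(x))+D_z(-2a(x))$. Then*

$$
E\sup_{|g|_\mu\le\rho}|(P_n-P)D_g|\le4\sqrt{PW^2/n},\qquad PW\le CP(a^2+a^3).
$$

**Remark 1** For a nonsmooth loss, contraction with the global Lipschitz constant gives a bound of order $u^2$ when $\rho\asymp u$. This is the squared error of one machine, so it shows no gain from averaging. Lemma 1 gives each observation its own Lipschitz constant $W/a$. For the quantile loss, this constant is zero unless $|y-f_0(x)|\le2a(x)$.

Concentration turns Lemma 1 into a bound on $\Delta(g):=P_nD_g-q(g)$.

**Lemma 2** *Assume (A1), (A2), (A5) and (A6). Let $\mu\ge\lambda$, $\rho\ge u$ and $\omega:=\kappa_\mu\rho\le1/2$. With probability at least $1-4e^{-n\rho^2}$,*

$$
\sup_{|g|_\mu\le\rho}|\Delta(g)|\le C_1\rho^2\omega^{b/2}.
$$

Next, define $\widetilde g_j\in\mathcal H$ by the Riesz representation

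$$
-2\langle\widetilde g_j,g\rangle_\lambda=\frac1n\sum_{i\in\mathcal S_j}\epsilon_ig(x_i)+2\lambda\langle f_0,g\rangle_{\mathcal H},\qquad g\in\mathcal H. \tag{4}
$$

The function $f_0+\widetilde g_j$ is the surrogate minimizer of Lian and Guo.

**Lemma 3** *Assume (A2), (A3), (A5), (A6) and (1). There is $C_2\ge1$ such that, for every $\tau\ge1$ and every $j$, each of the following holds with probability at least $1-4e^{-\tau d}$:*

$$
|\widetilde g_j|_\lambda\le C_2\tau u,\qquad \Big|\frac{\widetilde g_1+\dots+\widetilde g_m}{m}\Big|_\lambda\le C_2\tau u_N^{1+2r}.
$$

These lemmas give the bound for the distributed estimator.

**Theorem 1** *Assume (A1)–(A3), (A5), (A6) and (1), and put $p=2+2/s$. For every $\tau\ge1$, with probability at least $1-e^{-\tau d}$,*

$$
\|\bar f-f_0\|^2+u_N^2\|\bar f-f_0\|_{\mathcal H}^2\le C\tau^{2p}\left(u_N^{2+4r}+u^2w^{b/2}\right).
$$

In our notation, the quantities in the theorem of Lian and Guo are

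$$
c=Cw^b,\qquad c'=Cuw^{b/2},\qquad H=H(c',u,v)=(Cvw^{b-1}/c')^{2/\alpha}.
$$

**Corollary 1 (Theorem 2 of Lian and Guo, 2026)** *Assume (A1)–(A6) and their domination hypothesis, or merely (1). With probability at least $1-\exp\{-N\mathcal R_N^2(u/v)/(u/v)^2\}$,*

$$
\|\bar f-f_0\|^2+u_N^2\|\bar f-f_0\|_{\mathcal H}^2\le C\left(u_N^{2+4r}+u^{3-s}v^s+\frac{c'}{\sqrt n}\sqrt H+\frac cnH\right).
$$

*The same holds if $u$ and $v$ are changed by constant factors.*

Their statement allows an additional failure probability $e^{-H}$, which is not needed. For polynomially decaying eigenvalues, the condition on $m$ becomes explicit.

**Corollary 2** *Assume (A1)–(A3), (A5), (A6) and $s_l\asymp l^{-1/s}$ with $s<1$. Put $\beta=\frac{1+2r-s}{1+2r+s}$. Suppose $m\lesssim N^{\beta/3}$ in case (i), or $m\lesssim N^{\beta/5}$ in case (ii). With probability at least $1-\exp\{-u_N^{-2s}\}$,*

$$
\|\bar f-f_0\|^2+u_N^2\|\bar f-f_0\|_{\mathcal H}^2\le CN^{-\frac{1+2r}{1+2r+s}}.
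$$

**Remark 2** In case (i), this is the range in Corollary 2 of Lian and Guo. In case (ii), they require $m\lesssim N^{\beta(1-s)/(5-s)}$, which is more restrictive for every $s\in(0,1)$. At $s=1/2$, for example, the exponent improves from $\beta/9$ to $\beta/5$.

## 4. Conclusions

For convex losses, the quadratic approximation behind one-shot averaging can be justified by one envelope function. The kernel enters through the two bounds in (3), and the Bregman divergence through its convexity and the two bounds in (2). We do not claim that the ranges of $m$ in Corollary 2 are sharp. The proof uses no cancellation between the remainders on different machines, and such cancellation might enlarge them.

## Appendix A: Proofs of the results in Section 3

We use two standard facts. Let $\mathcal G$ be a countable class of integrable functions, let $Z=\sup_{h\in\mathcal G}|(P_k-P)h|$, and let $\sigma_i$ be independent random signs. Our classes are continuously indexed by separable balls, so countability is no restriction.

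**Symmetrization and contraction.** We have $EZ\le\frac2kE\sup_{h}|\sum_i\sigma_ih(z_i)|$ (van der Vaart and Wellner, 1996, Lemma 2.3.1). If $\varphi_i$ is $L_i$-Lipschitz on $[-a_i,a_i]$, $\varphi_i(0)=0$, and $T\subset\prod_i[-a_i,a_i]$, then

$$
E\sup_{t\in T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\le2E\sup_{t\in T}\Big|\sum_i\sigma_iL_it_i\Big|.
$$

This is Theorem 4.12 of Ledoux and Talagrand (1991), with the $i$th coordinate rescaled by $L_i$.

**Concentration.** Suppose $|h|\le G$ and $Ph^2\le V$ for all $h\in\mathcal G$, and let $U=\|\max_{i\le k}G(z_i)\|_{\psi_1}$. For $t>0$, with probability at least $1-4e^{-t}$,

$$
Z\le C\left(EZ+\sqrt{Vt/k}+Ut/k\right), \tag{5}
$$

where $C$ is universal (Adamczak, 2008, Theorem 4, applied to the centered class).

**Proof of Lemma 1.** On the ball, $|g(x)|\le a(x)$. Where $a=0$ we have $W=0$, and we set $L=0$. Elsewhere set $L=W/a$. By convexity, the slopes of $D_z$ on $[-a,a]$ lie between

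$$
\frac{D_z(-a)-D_z(-2a)}a\ge-L\qquad\text{and}\qquad\frac{D_z(2a)-D_z(a)}a\le L .
$$

Symmetrization, followed by contraction conditionally on the data, gives

$$
\begin{aligned}
E\sup_{|g|_\mu\le\rho}|(P_n-P)D_g|
&\le\frac4nE\sup_{|g|_\mu\le\rho}\Big|\sum_i\sigma_iL(z_i)g(x_i)\Big|\\
&=\frac{4\rho}nE\Big|\sum_i\sigma_iL(z_i)\phi_{x_i}\Big|_\mu
\le4\sqrt{\frac{P(L^2a^2)}n}.
\end{aligned}
$$

Since $La=W$, this is the first claim.

For the second claim, take an orthonormal basis $(e_l)$ for $|\cdot|_\mu$ and independent standard normal variables $\xi_l$. Put $g_J=\rho\sum_{l\le J}\xi_le_l\in\mathcal H$. Then $g_J(x)$ is a centered normal variable, and by Parseval's identity its variance increases to $a(x)^2$. Applying (2) to $g_J$ and averaging over $\xi$ gives

$$
E_\xi PD_{g_J}\le CP(a^2+a^3).
$$

On the other hand, $D_z$ is nonnegative and monotone on each half-line. Thus, where $a(x)>0$,

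$$
E_\xi D_z(g_J(x))\ge\Pr\nolimits_\xi\{g_J(x)\ge2a(x)\}\,W(z)\ \longrightarrow\ \Pr\{\xi_1\ge2\}\,W(z).
$$

Fubini's theorem and Fatou's lemma complete the proof. □

**Proof of Lemma 2.** By (2) and (3), we have $a\le\omega\le1/2$, $W\le C\omega^b$ and $Pa^2\le C\rho^2d$. Lemma 1 gives $PW^2\le C\omega^b\rho^2d$, and then

$$
E\sup_{|g|_\mu\le\rho}|(P_n-P)D_g|\le C\omega^{b/2}\rho\sqrt{d/n}\le C\omega^{b/2}\rho^2 .
$$

On the ball, $\|g\|_\infty\le\omega$ and $\|g\|\le C\rho$. So (2) gives

$$
|PD_g-q(g)|\le C\omega\rho^2,\qquad 0\le D_g\le C\omega^b,\qquad PD_g^2\le C\omega^bPD_g\le C\omega^b\rho^2 .
$$

By (5) with $t=n\rho^2$, we have $\sup|\Delta|\le C\rho^2(\omega^{b/2}+\omega^b+\omega)$ with the stated probability. The first term is the largest. □

**Proof of Lemma 3.** The average of the $\widetilde g_j$ satisfies (4) with the full sample in place of $\mathcal S_j$. It therefore suffices to bound $|P_k(\epsilon g)+2\lambda\langle f_0,g\rangle_{\mathcal H}|$ by $C\tau\sqrt{d/k}$, uniformly over $|g|_\lambda\le1$, for $k\in\{n,N\}$.

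Since $\lambda^{1-2r}t^{2r}\le t+\lambda$ for $t\ge0$, (A2) gives

$$
\lambda|\langle f_0,g\rangle_{\mathcal H}|\le\lambda\|\mathcal L^rg\|_{\mathcal H}\le\lambda^{1/2+r}\|(\mathcal L+\lambda)^{1/2}g\|_{\mathcal H}\le Cu_N^{1+2r}\le C\sqrt{d/k}.
$$

For the random term, take $\mu=\lambda$ and an orthonormal basis $(e_l)$ for $|\cdot|_\lambda$. The variable $Z=\sup_{|g|_\lambda\le1}|P_k(\epsilon g)|$ satisfies, by $P(\epsilon e_l)=0$, (A3) and (3),

$$
EZ^2=\frac1k\sum_lP(\epsilon^2e_l^2)\le\frac Ck P|\phi_x|_\lambda^2\le\frac{Cd}k .
$$

Apply (5) with $V\le C$, $U\le C\kappa_\lambda\Lambda_k$ and $t=\tau d$ to get

$$
Z\le C\tau\sqrt{d/k}\,\big(1+\kappa_\lambda\Lambda_k\sqrt{d/k}\big).
$$

Finally, $\Lambda_k/\sqrt k\le C\Lambda_n/\sqrt n$, so $\kappa_\lambda\Lambda_k\sqrt{d/k}\le Cw\Lambda_n\le C$. □

**Proof of Theorem 1.** Fix a machine, drop its index, and let $\widehat g=\widehat f-f_0$. By (4), $\widehat g$ minimizes the convex function

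$$
F(g)=P_nD_g+\lambda\|g\|_{\mathcal H}^2-2\langle\widetilde g,g\rangle_\lambda
=|g-\widetilde g|_\lambda^2-|\widetilde g|_\lambda^2+\Delta(g). \tag{6}
$$

Choose a constant $\omega_0\in(0,1/2]$ with $C_1\omega_0^{b/2}\le1/4$. Set

$$
\rho=4C_2\tau u,\qquad M=\max\{1,(\kappa_\lambda\rho/\omega_0)^{2/s}\},\qquad\mu=M\lambda .
$$

Then $\omega=\kappa_\mu\rho=\min\{\kappa_\lambda\rho,\omega_0\}$ and $n\rho^2\ge\tau d$. (When $\tau w$ is small, $M=1$. The factor $M$ lets the same argument cover all $\tau$ and any constant in (1).) By Lemmas 2 and 3, with probability at least $1-8e^{-\tau d}$,

$$
|\widetilde g|_\lambda\le\rho/4,\qquad\sup_{|g|_\mu\le\rho}|\Delta(g)|\le C_1\rho^2\omega^{b/2}\le\rho^2/4 .
$$

Work on this event. Convexity gives $D_{Mg}\ge MD_g$. Hence, whenever $|g|_\mu=\rho$,

$$
F(Mg)/M\ge|g|_\mu^2+\Delta(g)-2\langle\widetilde g,g\rangle_\lambda\ge\rho^2-\rho^2/4-\rho^2/2>0 .
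$$

But $F\le F(0)=0$ on the segment from $0$ to $\widehat g$. Therefore $|\widehat g|_\lambda\le|\widehat g|_\mu<M\rho$.

If $M=1$, both $\widehat g$ and $\widetilde g$ lie in the ball of radius $\rho$. Then (6) and $F(\widehat g)\le F(\widetilde g)$ give

$$
|\widehat g-\widetilde g|_\lambda^2\le\Delta(\widetilde g)-\Delta(\widehat g)\le2C_1\rho^2\omega^{b/2}.
$$

If $M>1$, then $\omega=\omega_0$ and $|\widehat g-\widetilde g|_\lambda\le2M\rho$. Now $\omega\le\kappa_\lambda\rho\le C\tau w$, and (1) gives $M\le C\tau^{2/s}$. So in both cases

$$
|\widehat g-\widetilde g|_\lambda\le CM\rho\,\omega^{b/4}\le C_3\tau^puw^{b/4}. \tag{7}
$$

It remains to average. Let $X_j=|\widehat g_j-\widetilde g_j|_\lambda/(C_3uw^{b/4})$. Since $\tau$ was arbitrary in (7), $\Pr\{X_j>\theta^p\}\le8e^{-\theta d}$ for all $\theta\ge1$. Using $d\gtrsim1$,

$$
E(X_j-\tau^p)_+\le8\int_\tau^\infty p\theta^{p-1}e^{-\theta d}\,\mathrm d\theta\le C_4\tau^pe^{-\tau d}.
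$$

Markov's inequality for $m^{-1}\sum_j(X_j-\tau^p)_+$ shows that $m^{-1}\sum_jX_j\le(1+C_4)\tau^p$ with probability at least $1-e^{-\tau d}$. Together with Lemma 3, this gives

$$
|\bar f-f_0|_\lambda\le\Big|\frac1m\sum_j\widetilde g_j\Big|_\lambda+\frac1m\sum_j|\widehat g_j-\widetilde g_j|_\lambda\le C\tau^p\big(u_N^{1+2r}+uw^{b/4}\big)
$$

with probability at least $1-5e^{-\tau d}$. Replacing $\tau$ by $\tau+(\log5)/d\le C\tau$ removes the factor $5$. The theorem follows because $|g|_\lambda^2\asymp\|g\|^2+u_N^2\|g\|_{\mathcal H}^2$. □

**Proof of Corollary 1.** The exponent $N\mathcal R_N^2(u/v)/(u/v)^2$ equals $d$. Changing $u,v$ by constant factors changes this exponent, and every term in the hypothesis and the bound, by at most constant factors. We may therefore apply Theorem 1 with a constant $\tau$ and compare the remainders.

In case (i), $u^2w^{b/2}=u^{3-s}v^s$, as required. In case (ii), $u^2w^{1/2}\asymp c'\sqrt{d/n}$ and $H\asymp(u_N^2w)^{-1/\alpha}\gtrsim u_N^{-2/\alpha}$. So it suffices to show $d\lesssim u_N^{-2/\alpha}$. This is a standard consequence of (A4), whose proof we include.

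If $s_l>0$, then $\mathcal H(1)$ contains an $l$-dimensional $L^2(P)$ ball of radius $\sqrt{s_l}$. By comparing volumes, this ball contains $2^l$ points at mutual distances at least $\sqrt{s_l}/2$. By the law of large numbers, their $L^2(P_k)$ distances eventually exceed $\sqrt{s_l}/3$. Thus (A4) gives $l\log2\le(6C/\sqrt{s_l})^{2/\alpha}$, that is, $s_l\le Cl^{-\alpha}$. Consequently

$$
d\le\int_0^\infty\min\{Ct^{-\alpha}u_N^{-2},1\}\,\mathrm dt\le Cu_N^{-2/\alpha}.\qquad\square
$$

**Proof of Corollary 2.** Here $d\asymp u_N^{-2s}$, so $u_N^2\asymp N^{-1/(1+2r+s)}$ and $w^2\asymp mN^{-\beta}$. In both ranges of $m$ we have $w\lesssim N^{-\beta/3}$, so (1) holds. For constant $\tau$, the bound of Theorem 1 is $Cu_N^{2+4r}(1+mw^{b/2})$. The condition $mw^{b/2}\lesssim1$ is equivalent to $m^{1+4/b}\lesssim N^\beta$, which is the hypothesis. Choose the constant $\tau$ so that $\tau d\ge u_N^{-2s}$. □

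## Appendix B: On the variance condition in (A3)

This appendix is not needed for the proofs above. It shows that a marginal tail bound on $\epsilon$ does not suffice for the theorem of Lian and Guo.

Let $x=1/l$ with probability $p_l=6/(\pi l)^2$ for $l\ge1$. Given $x=1/l$, let $y=\pm\log l$ with equal probabilities. Use the squared loss and the diagonal kernel with $K(1/l,1/l)=l^{-2}$ and $K(0,0)=0$. Then $f_0=0$, $s_l\asymp l^{-4}$, and $\epsilon=-2y$ is centered and sub-exponential.

Assumptions (A1)(i) and (A6) hold, as does (A2) with $r=1/2$. The Cauchy–Schwarz inequality gives (A5) with $s=1/2$. Since $|g(1/l)|\le1/l$ on $\mathcal H(1)$, covering each coordinate gives (A4) with $\alpha=2$. For $m=1$ we have $d\asymp N^{1/9}$, $\lambda\asymp d^{-4}$, $w\asymp d^{-3}$ and $H\asymp d^2$. The domination hypothesis thus holds, and the bound in Corollary 1 is $O(d/N)$.

Let $N_l$ count the observations at $1/l$. The estimator is

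$$
\widehat f(1/l)=\frac{\sum_{i:x_i=1/l}y_i}{N_l+N\lambda l^2}.
$$

By Chebyshev's inequality, with probability tending to one, $N_l\asymp Np_l\gtrsim N\lambda l^2$ for all $l\le d$. On this event $p_l\widehat f(1/l)^2\asymp(\log l)^2T_l^2/N$, where the $T_l$ are normalized sums of random signs. Given the inputs, they are independent with $ET_l^2=1$ and $ET_l^4\le3$. Summing over $d/2<l\le d$ and using Chebyshev's inequality again gives $\|\widehat f-f_0\|^2\gtrsim d(\log d)^2/N$ with probability tending to one. This is not $O(d/N)$.
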